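# One-Factor Models with Student's t Score-Driven Dynamics beyond Mean-Square Contraction: Information and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a panel of $N$ series of length $T$ driven by one pervasive factor with Student's $t$ score-driven location dynamics. The idiosyncratic components are Gaussian and serially independent, with covariance eigenvalues bounded away from zero and infinity. The filter contracts on average but not in mean square, so the absolute moment of its derivative equals one at some order $\kappa\in(0,2)$. For large $N$ and $T\ge(\log N)^3$, the Fisher information about the dynamic coefficients has order $TN^{1-\kappa/2}$, and the best time-averaged mean squared error for the conditional location has order $N^{-\kappa/2}$. The optimal estimation rate for the coefficients is $T^{-1/\kappa}+T^{-1/2}N^{-(2-\kappa)/4}$. We attain it, with all parameters unknown, as $N$ and $T$ diverge at any relative speed. The rate available with an observed factor can therefore be matched if and only if $N$ is at least of order $T^{2/\kappa}$.

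## 1 Introduction

We determine how much a large panel reveals about the dynamics of its latent factor when the score-driven filter contracts on average but not in mean square. We work in the one-factor Student's $t$ location model of Barigozzi and D'Innocenzo (2026). The idiosyncratic components are Gaussian and serially independent, and may be weakly cross-correlated.

Those authors extract the factors by principal components (PCs) and fit their dynamics by quasi maximum likelihood. They obtain the rate $T^{-1/2}$, and the factor estimation error is negligible when $\sqrt T/N\to0$. Their filter must contract both in expected logarithm (their Assumption 6) and almost surely (their Assumption 7). A condition of the first kind lets a filter forget its initial value. The second controls the PC error, which enters the recursion at every date. Is the second condition only a convenience, or does the number of series that one needs change without it?

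It does change. Let $X_t$ be the derivative of the filter at the true state, and suppose that $\mathbb E|X_t|^\kappa=1$ for some $\kappa\in(0,2)$. We prove three results for large panels.

First, the Fisher information per period about the autoregressive and gain coefficients has order $N^{1-\kappa/2}$. It grows without bound as series are added, although they all measure the same scalar process.

Second, the optimal rate for these coefficients is
$$
r_{NT}=T^{-1/\kappa}+T^{-1/2}N^{-(2-\kappa)/4}.
$$
This is faster than $T^{-1/2}$. However, no estimator matches the observed-factor rate $T^{-1/\kappa}$ unless $N$ is at least of order $T^{2/\kappa}$. In particular, none does so when $N=T$.

Third, the best predictor of the conditional location has time-averaged mean squared error of order $N^{-\kappa/2}$, rather than the usual $N^{-1}$.

The three results share one intuition. An error of size $N^{-1/2}$ is amplified to order one in a fraction $N^{-\kappa/2}$ of the periods. Each such episode spoils a prediction, but it also measures the coefficients with precision $N^{-1/2}$.

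**Related literature.** Harvey and Luati (2014) study the filter with observed data, and their information matrix is finite when $\mathbb EX_t^2<1$. Bougerol (1993) and Blasques et al. (2018) treat invertibility under contraction on average. Bai and Ng (2006) show that $\sqrt T/N\to0$ suffices for treating estimated factors as observed in linear regressions.

The closest phase transition known to us is that of Lee et al. (2021), for a threshold regression driven by estimated factors. When the jump has size $T^{-\varphi}$ and $T=O(N)$, their least squares estimator has rate $T^{-(1-2\varphi)}+(NT^{1-2\varphi})^{-1/3}$. That transition comes from a discontinuity and concerns one estimator. Our model is analytic, the exponent is set by the dynamics, and the lower bound covers all estimators. For nonstandard small-noise rates in linear hidden Markov models, see Kutoyants (2020).

Several of our tools come from elsewhere. The exponent $\kappa$ is that of Kesten (1973) and Goldie (1991), and the amplification of weak noise is known in physics (Pikovsky, 1992; Ashwin et al., 1994). We use Lyapunov functions in the manner of Baxendale and Stroock (1988), distortion sums from one-dimensional dynamics (Tsujii, 1993), a score representation by integration by parts (compare Gobet, 2001), and Le Cam's discretization of preliminary estimators.

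Section 2 presents the model, Section 3 the estimator, and Section 4 the results. Appendix A contains the proofs, which rest on the lemmas of Appendix B.

**Basic notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathcal F_t$ for the sigma-field of all shocks up to time $t$. Constants $c,C>0$ and $\rho\in(0,1)$ may change between lines and are uniform over the parameter set. We write $a\asymp b$ if $cb\le a\le Cb$. For small $\delta>0$, let $L(\delta)=\lceil\log^3(1/\delta)\rceil$. A quantity is *negligible* if it is $O(\delta^n)$ for every $n$, as is $\rho^{L(\delta)}$.

## 2 Model

We observe $x_1,\dots,x_T\in\mathbb R^N$, generated by
$$
x_t=\lambda F_t+e_t,\qquad F_t=\mu_t+v_t,\qquad \mu_{t+1}=g_\theta(\mu_t,v_t),\qquad \mu_1=0,\tag{1}
$$
where $\theta=(\phi,K,\omega)$ and
$$
g_\theta(\mu,v)=\phi\mu+K\omega\,s(v/\omega),\qquad s(\xi)=\frac{\xi}{1+\xi^2}.
$$
Here $v_t=\omega\xi_t$, and the $\xi_t$ are i.i.d. with density $f_\nu(\xi)\propto(1+\xi^2)^{-(\nu+1)/2}$. We write $f$ for the density of $v_t$ and set $\vartheta=(\theta,\nu)$. In the notation of Barigozzi and D'Innocenzo, $\omega^2=\nu\Sigma$.

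Multiplying the factor by $H\ne0$ only replaces $\omega$ by $|H|\omega$. The coefficients $(\phi,K)$ therefore do not depend on how the factor is normalized.

**Contraction on average.** The filter updates its state by $\mu\mapsto g_\theta(\mu,F_t-\mu)$. The derivative of this map at $\mu_t$ is
$$
X_t=X_\theta(v_t),\qquad X_\theta(v)=\phi-Ks'(v/\omega).
$$
We study the region
$$
\mathcal R=\{\vartheta\in(0,1)\times(0,\infty)^3:\ \mathbb E\log|X_1|<0,\ \ \mathbb EX_1^2>1\}.
$$
By convexity, each $\vartheta\in\mathcal R$ has a unique $\kappa=\kappa(\vartheta)\in(0,2)$ with $\mathbb E|X_1|^\kappa=1$. It does not depend on $\omega$. Throughout $\mathcal R$, the state is bounded and the filter at the true parameter forgets its initial value exponentially fast (Lemma 2).

**Remark 1.** For every $(\phi,\nu)$ there is a gain $K_2>0$ at which $\mathbb EX_1^2=1$. By Jensen's inequality, $\mathbb E\log|X_1|<0$ there. As $K$ increases from $K_2$ to the next zero of $\mathbb E\log|X_1|$, the exponent $\kappa$ takes every value in $(0,2)$. These are large gains. For $\nu=5$ and $\phi=0.8$ we have $\mathbb EX_1^2=0.64-K+49K^2/96$, so $K_2\approx2.27$.

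**Scalar model.** Suitable cross-sectional averages of the panel take the form
$$
y_t=F_t+\epsilon\eta_t,\tag{2}
$$
where the $\eta_t$ are i.i.d. standard normal and independent of the factor.

## 3 Estimation

The estimator takes as inputs a compact set $\Theta\subset\mathcal R$ containing $\vartheta$ and a bound $C_e$ on the idiosyncratic covariance eigenvalues. It uses $\beta=\frac12\min_\Theta\kappa$ and three constants $\bar y,c_0,\delta_0$.

**Factor.** Let $\hat\lambda$ be $\sqrt N$ times a leading unit eigenvector of $\sum_{t\le T/3}x_tx_t^\top$. Set $y_t=\hat\lambda^\top x_t/N$ for $t>2T/3$. Only these observations are used below.

**Trimmed scores.** Fix a reference value $\vartheta_*$ and a scale $\delta$. Put $L=L(\delta)$ and $\kappa_*=\kappa(\vartheta_*)$, and divide the observations into blocks of length $2L$. Within each block, start from $\hat\mu_1=0$, $D_1=0$, $S_1=1$, and compute
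$$
w_t=y_t-\hat\mu_t,\qquad \hat\mu_{t+1}=g_{\theta_*}(\hat\mu_t,w_t),\qquad \hat X_t=X_{\theta_*}(w_t),
$$
$$
D_{t+1}=\hat X_tD_t+\nabla_\theta g_{\theta_*}(\hat\mu_t,w_t),\qquad S_{t+1}=|\hat X_t|S_t+1,\qquad Q_t=\delta\sum_{j<t}\frac{S_j}{|\hat X_j|}.
$$
Thus $D_t$ is the gradient of the filter and $S_t$ measures its sensitivity. The sum $Q_t\in[0,\infty]$ detects when linearization at scale $\delta$ fails.

Let $\chi$ be smooth and nonincreasing, equal to one on $[0,1]$ and zero on $[2,\infty]$. With $W_t=\chi(Q_t)(\delta S_t)^2$ and $q=f_{\nu_*}''/f_{\nu_*}$, define $G=(G_1,G_2)\in\mathbb R^3\times\mathbb R$ by
$$
G_1=\sum_{t=L+1}^{2L}W_t\,\delta D_t\,s(w_t/\omega_*),\qquad G_2=\sum_{t=L+1}^{2L}W_t\,q(w_t/\omega_*).
$$
Let $\bar G$ be the average of $G$ over the blocks, and let $\hat p$ be the fraction of observations exceeding $\bar y$. Put
$$
\hat m=\big(\bar G/(L\delta^{\kappa_*}),\ \delta^{-\beta}\hat p\big).
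$$
The statistics $G_1$, $G_2$ and $\hat p$ serve to identify $\theta$, the noise level and $\nu$, respectively. Let $m(u)$ be the mean of $\hat m$ in the stationary version of (2) with
$$
\theta=\theta_*+\delta u_\theta,\qquad \epsilon^2=\delta^2u_\epsilon,\qquad \nu=\nu_*+\delta^\beta u_\nu .
$$
Here $u=(u_\theta,u_\epsilon,u_\nu)$ ranges over $\mathcal U=\{\|u\|_\infty\le c_0,\ u_\epsilon\ge0\}$.

**Score-driven model parameters.** Let $\hat\vartheta_0$ minimize over $\Theta$ the Kolmogorov distance between the empirical law of the $y_t$ and the stationary law of $F_t$. Put $\delta_k=2^{-k}\delta_0$. For $k=0,1,\dots$, as long as $c_0\delta_k^2\ge C_e/N$ and $2L(\delta_k)\le T/3$, do the following.

1. Obtain $\vartheta_*$ by rounding $\hat\vartheta_k$ to the grid with mesh $c_0\delta_k$ in each coordinate of $\theta$ and mesh $c_0\delta_k^\beta$ in $\nu$.
2. With $\delta=\delta_k$, let $\hat u$ minimize $\|\hat m-m(u)\|$ over $\mathcal U$.
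3. Let $\hat\vartheta_{k+1}$ be the value of $(\theta,\nu)$ corresponding to $\hat u$.

The last iterate gives the estimator $(\hat\phi,\hat K)$.

## 4 Asymptotic theory

**Assumption 1.** The parameter $\vartheta$ lies in a compact set $\Theta\subset\mathcal R$.

**Assumption 2.** (i) $\|\lambda\|^2=N$. (ii) The $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$ and independent of the factor. (iii) The eigenvalues of $\Sigma_e$ lie in $[C_e^{-1},C_e]$.

Part (i) makes the factor pervasive and fixes its scale. Part (iii) is the only restriction on cross-correlation. The factor need not have a finite mean.

### 4.1 Information about the score-driven parameters

Let $\mathcal I_{NT}$ be the Fisher information matrix for $(\phi,K)$ in the panel, with all other parameters known.

**Theorem 1.** *Under Assumptions 1 and 2, for all sufficiently large $N$ and all $T\ge(\log N)^3$, both eigenvalues of $\mathcal I_{NT}$ lie between $c\,TN^{1-\kappa/2}$ and $C\,TN^{1-\kappa/2}$.*

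**Remark 2.** If instead $\mathbb EX_1^2<1$, the gradient of the filter is bounded in $L_2$. The factor itself then carries information $O(T)$, and no panel can carry more.

### 4.2 Optimal rates

The lower bound holds even if the nuisance parameters are known.

**Theorem 2.** *Under Assumptions 1 and 2, there is $c>0$ such that the following holds for all large $N$ and $T$. Let $h\in\mathbb R^2$ be a unit vector, and obtain $\vartheta'$ from $\vartheta$ by adding $2c\,r_{NT}h$ to $(\phi,K)$. Under at least one of $\vartheta$ and $\vartheta'$, any estimator of $h^\top(\phi,K)$ has error at least $c\,r_{NT}$ with probability at least $1/4$.*

The upper bound rests on the fact that the moments of Section 3 identify the local parameters equally well at every small scale.

**Proposition 1.** *There are $\bar y,c_0>0$ such that, for all small $\delta$ and all $\vartheta_*$ in a compact neighbourhood of $\Theta$ in $\mathcal R$,*
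$$
\|m(u)-m(u')\|\ge c\|u-u'\|,\qquad u,u'\in\mathcal U .
$$

**Theorem 3.** *Take $\bar y$ and $c_0$ from Proposition 1, and let $\delta_0$ be sufficiently small. Then*
$$
\lim_{M\to\infty}\ \limsup_{N,T\to\infty}\ \sup\ \mathbb P\big(\|(\hat\phi,\hat K)-(\phi,K)\|>Mr_{NT}\big)=0,
$$
*where the supremum is over all $(\vartheta,\lambda,\Sigma_e)$ satisfying Assumptions 1 and 2, and $r_{NT}$ is evaluated at $\kappa(\vartheta)$.*

Thus $r_{NT}$ is the local minimax rate at every interior point of $\Theta$. It is attained without knowing $\kappa$ and without any relation between $N$ and $T$. The proofs of Theorems 2 and 3 also cover an observed factor, with $y_t=F_t$ and $N=\infty$. Comparing the two terms of $r_{NT}$ gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, at an interior point of $\Theta$, the optimal rate with an observed factor is $T^{-1/\kappa}$. As $N,T\to\infty$, it is attainable from the panel if and only if $T^{2/\kappa}=O(N)$.*

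### 4.3 Prediction

Define
$$
\mathrm{MSE}_{NT}=\frac1T\sum_{t=1}^T\mathbb E\big(\mu_t-\mathbb E[\mu_t\mid x_1,\dots,x_{t-1}]\big)^2 .
$$
This is the least error that any predictor can achieve when all parameters are known.

**Theorem 4.** *Under the conditions of Theorem 1, $\mathrm{MSE}_{NT}\asymp N^{-\kappa/2}$. This order is attained by the score-driven filter run, at the true parameters, on the generalized least squares estimate of the factor.*

Together with Theorem 1, this shows that the information per period has the order of $N\cdot\mathrm{MSE}_{NT}$. By Lemma 2(a), the error of that filter at a given date is still $O_{\mathbb P}(N^{-1/2})$. Bounds in probability, such as Theorem 3 of Barigozzi and D'Innocenzo (2026), therefore cannot detect the loss.

**Remark 3.** The estimator is built to establish the rate, and its tuning constants are not explicit. We do not derive its limit distribution, nor the behaviour on $\mathcal R$ of the untrimmed two-step likelihood estimator. Several factors and the boundary case $\kappa=2$ are not covered.

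## Appendix A: Proofs

The lemmas of Appendix B are applied on a compact neighbourhood of $\Theta$ in $\mathcal R$. By Lemma 1(a), $\delta^{\kappa(\vartheta)}\asymp\delta^{\kappa(\vartheta')}$ whenever $\|\vartheta-\vartheta'\|\le C\delta^\beta$. We use this without further comment.

For Theorems 1, 2 and 4, set
$$
\epsilon^{-2}=\lambda^\top\Sigma_e^{-1}\lambda\asymp N,\qquad y_t=\epsilon^2\lambda^\top\Sigma_e^{-1}x_t .
$$
Then (2) holds. The residuals $x_t-\lambda y_t$ are independent of $(F,y)$ and their law is free of $\vartheta$. We may therefore replace the panel by $y=(y_1,\dots,y_T)$.

### Proof of Theorem 1

Fix a unit vector $h\in\mathbb R^2$. We begin with the upper bound, taking $L=L(\epsilon)$. A parameter change can be absorbed either by the innovations or by the noise. We use the noise at those dates where the innovations would have to move too much.

Let $b_j\in\mathbb R^T$ have entries $\phi^{t-1-j}1\{t>j\}$, and let $d_j=h_1\mu_j+h_2\omega s(\xi_j)$. The variable $d_j$ is bounded and $\mathcal F_j$-measurable. Differentiating with the innovations held fixed gives, for smooth compactly supported $\psi$,
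$$
\partial_h\mathbb E\psi(y)=\sum_{j<T}\mathbb E[d_j\,b_j^\top\nabla\psi(y)].\tag{3}
$$

*Step 1: a flow on the innovations.* Fix $j$ and write $v=(v_{j+1},\dots,v_{j+L})$. Let $\Phi_\tau v$ be the innovations that produce the same $F_{j+1},\dots,F_{j+L}$ from the state $\mu_{j+1}-\tau$. Explicitly,
$$
(\Phi_\tau v)_t=v_t+\Delta_t,\qquad \Delta_{j+1}=\tau,\qquad \Delta_{t+1}=\int_0^{\Delta_t}X_\theta(v_t+z)\,dz .
$$
The maps $\Phi_\tau$ form a flow. They are triangular with unit Jacobian, so they preserve Lebesgue measure. The generator has components $\Pi_{j,t}=X_{j+1}\cdots X_{t-1}$. Replacing $v$ by $\Phi_\tau v$, with all other shocks fixed, changes $y$ by $\tau b_j-\Delta_{j+L+1}b_{j+L}$.

Define a closed set and a cutoff by
$$
\mathcal B_j=\Big\{\sum_{t=j+1}^{j+L}|\Pi_{j,t}|\ge\epsilon^{-1}\Big\}\cup\{|\Pi_{j,j+L+1}|\ge\epsilon\},\qquad
\gamma_j(v)=1\wedge\epsilon^{-1}\inf\{|\tau|:\Phi_\tau v\in\mathcal B_j\}.
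$$
The function $\tau\mapsto\gamma_j(\Phi_\tau v)$ is $\epsilon^{-1}$-Lipschitz. By Fubini's theorem its derivative $\gamma_j'$ at zero exists for almost every $v$. Put
$$
\zeta_j=-\gamma_j'-\gamma_j\sum_{t=j+1}^{j+L}\Pi_{j,t}\,(f'/f)(v_t).
$$
The Lebesgue integral of $\gamma_j\psi(y)\prod_tf(v_t)$ over $v$ is unchanged by composition with $\Phi_\tau$. The generator and $f'/f$ are bounded, so we may differentiate at $\tau=0$. This gives
$$
\mathbb E\big[\gamma_j(b_j-\Pi_{j,j+L+1}b_{j+L})^\top\nabla\psi\mid\mathcal F_j\big]=\mathbb E[\psi\zeta_j\mid\mathcal F_j].
$$
The same argument with $\psi=1$ gives $\mathbb E[\zeta_j\mid\mathcal F_j]=0$.

The remaining part of (3) is $\mathbb E[V^\top\nabla\psi]$, where
$$
V=\sum_{j<T}d_j\{(1-\gamma_j)b_j+\gamma_j\Pi_{j,j+L+1}b_{j+L}\}.
$$
Since $V$ is independent of $\eta$, this part equals $\mathbb E[\psi V^\top\eta]/\epsilon$. Hence the score of $y$ is $\mathbb E[\sum_jd_j\zeta_j+V^\top\eta/\epsilon\mid y]$, and
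$$
h^\top\mathcal I_{NT}h\le\mathbb E\Big(\sum_jd_j\zeta_j\Big)^2+\epsilon^{-2}\mathbb E\|V\|^2.\tag{4}
$$

*Step 2: pointwise bounds.* Let $(a_{j,t})_{t>j}$ be the chain (8) of Appendix B with $A=1$, $\delta=0$ and $a_{j,j+1}=\epsilon$. Put
$$
Y_j=\sum_{t>j}a_{j,t},\qquad J_j=1\{a_{j,j+L+1}\ge\epsilon^2\}.
$$
If $Y_j<1$, the chain is never truncated. Induction then gives $|\Delta_t|\le a_{j,t}$ and $\epsilon|\Pi_{j,t}(\Phi_\tau v)|\le a_{j,t}$ for all $|\tau|\le\epsilon$. If also $J_j=0$, this piece of the orbit misses $\mathcal B_j$, so $\gamma_j=1$ and $\gamma_j'=0$. In every case $\epsilon|\zeta_j|\le C$, because $\gamma_j$ vanishes on $\mathcal B_j$. Therefore
$$
1-\gamma_j+\epsilon|\zeta_j|\le C(Y_j+J_j).
$$

*Step 3: summation.* Fix $p$ midway between $\kappa/2$ and $\kappa\wedge1$. By Lemma 2, $\mathbb EY_j^2\le C\epsilon^\kappa$, $\mathbb EY_j\le C\epsilon^p$, and $\mathbb EJ_j$ is negligible. The matrix with columns $b_j$ has norm at most $1/(1-\phi)$, so
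$$
\mathbb E\|V\|^2\le C\sum_j\{\mathbb E(1-\gamma_j)^2+\epsilon^2\}\le CT\epsilon^\kappa .
$$

For $i<j$, split the sum $Y_i$ at time $j$. Its first part is independent of $Y_j$. For its second part, condition on $\mathcal F_j$ and use Cauchy–Schwarz with Lemma 2(c). This gives
$$
\mathbb EY_iY_j\le C\epsilon^{2p}+C\epsilon^{\kappa/2}\,\mathbb Ea_{i,j+1}^{\kappa/2}\le C\epsilon^{2p}+C\rho^{j-i}\epsilon^\kappa .
$$
The variables $d_i\zeta_i$ and $d_j\zeta_j$ are orthogonal when $j\ge i+L$. Since $L\epsilon^{2p}=o(\epsilon^\kappa)$, both terms of (4) are at most $CT\epsilon^{\kappa-2}$.

*Lower bound.* Take $\vartheta_*=\vartheta$, $\delta=\epsilon/\sqrt{c_0}$ and $L=L(\delta)$. For large $N$ we have $2L\le(\log N)^3\le T$. Sum $(h^\top,0)G_1$ over the $\lfloor T/(2L)\rfloor$ blocks of $y$. By Lemma 5(a), the mean of this sum has derivative at least $cT\delta^{\kappa-1}$ in the direction $h$. By Lemmas 1(b) and 3(b), its variance is at most $CT\delta^\kappa$. The Cramér–Rao inequality gives $h^\top\mathcal I_{NT}h\ge cT\epsilon^{\kappa-2}$. ∎

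### Proof of Theorem 2

It suffices to show that the two laws are within $1/2$ in total variation. Let $d=\|\theta-\theta'\|$.

If $T\epsilon^\kappa\le1$, then $r_{NT}\asymp T^{-1/\kappa}$. Run the filter with parameter $\theta'$ on the true factor, starting from zero, and let $\Delta_t$ be its error. By Lemmas 1(c) and 2(b), the Kullback–Leibler divergence between the two laws of the factor is at most
$$
C\sum_t\mathbb E\Delta_t^2\le CTd^\kappa .
$$
Adding noise cannot increase it. Pinsker's inequality gives the claim when $c$ is small.

If $T\epsilon^\kappa>1$, then $r_{NT}\asymp T^{-1/2}\epsilon^{1-\kappa/2}\le\epsilon$, and $T\ge(\log N)^3$ for large $N$. Integrating the square root of the information along the segment from $\vartheta$ to $\vartheta'$ bounds the total variation by $Cd\,(T\epsilon^{\kappa-2})^{1/2}$. Again this is at most $1/2$ when $c$ is small. ∎

### Proof of Proposition 1

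Write $m=(m_G,\delta^{-\beta}p)$, where $p=\mathbb P(y_t>\bar y)$. Let $d_1$ be the distance between $u$ and $u'$ in the coordinates $(u_\theta,u_\epsilon)$, and let $d_2=|u_\nu-u'_\nu|$.

The mean of $G$ depends on $\nu$ in two ways. The dependence through the law of the initial state has Lipschitz constant $CL\delta^\kappa$, by Lemmas 1(b) and 3(b). The dependence through the innovations in the block has derivative $\mathbb E[G\Lambda]$, where the score satisfies $|\Lambda|\le C\sum_{t\le2L}\{1+\log(1+\xi_t^2)\}$. These summands have exponential tails, so the event $|\Lambda|>L^2$ contributes a negligible amount. Thus $m_G$ is $CL^2$-Lipschitz in $\nu$. With Lemma 5(b),
$$
\|m_G(u)-m_G(u')\|\ge cd_1-CL^2\delta^\beta d_2.\tag{5}
$$

Next, $p$ is Lipschitz in $(\theta,\epsilon^2)$, because the state has bounded derivatives in $\theta$ and $f'$ is bounded. Let $\Gamma_\nu(\mu)=\mathbb P(\mu+v_t+\epsilon\eta_t>\bar y)$. For $\epsilon=0$, bounded $\mu$ and large $\bar y$, the form of $f_\nu$ gives
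$$
\Gamma_\nu\le C\bar y^{-\nu},\qquad -\partial_\nu\Gamma_\nu\ge c\,\bar y^{-\nu}\log\bar y .
$$
Now $p=\int\Gamma_\nu\,d\pi_\vartheta$, and the stationary law $\pi_\vartheta$ is Lipschitz in $\nu$ by Lemma 1(b). For a large fixed $\bar y$, the change in $\Gamma_\nu$ therefore dominates the change in $\pi_\vartheta$. So $|p_\nu-p_{\nu'}|\ge c|\nu-\nu'|$ for nearby $\nu,\nu'$. By continuity of $\Gamma_\nu$ and $\partial_\nu\Gamma_\nu$, this persists for small $\epsilon$. Hence
$$
\delta^{-\beta}|p(u)-p(u')|\ge cd_2-C\delta^{1-\beta}d_1.\tag{6}
$$
Adding (5) and (6) proves the claim for small $\delta$. ∎

### Proof of Theorem 3

*Step 1: reduction.* Let $\mathbf F$ and $\mathbf E$ collect the factor and the idiosyncratic components for $t\le T/3$, and let $H=\hat\lambda^\top\lambda/N\in[-1,1]$. The maximizing property of $\hat\lambda$ gives
$$
\sqrt N\|\mathbf F\|-\|\mathbf E\|\le|H|\sqrt N\|\mathbf F\|+\|\mathbf E\|.
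$$
The Gaussian matrix satisfies $\|\mathbf E\|=O_{\mathbb P}(\sqrt N+\sqrt T)$. Since $\mu_t$ is bounded and $v_t$ has unbounded support, $\|\mathbf F\|\ge c\sqrt T$ with probability tending to one. Hence $|H|\to1$ in probability.

Condition on $\mathcal F_{\lfloor T/3\rfloor}$. By Lemma 1(b), the law of $(y_t)_{t>2T/3}$ is within $C\rho^{T/3}$ in total variation of the stationary model (2) with parameter $\vartheta_H=(\phi,K,|H|\omega,\nu)$ and $\epsilon^2\le C_e/N$. We work under that law.

*Step 2: the initial estimator.* The stationary law of $F_t$ is continuous in $\vartheta$, and we check that it determines $\vartheta$. Since $\mu_t$ is bounded, the tail $\mathbb P(F_t>z)\sim c_\nu(\omega/z)^\nu$ determines $\nu$ and $\omega$. The Student characteristic function has no zeros, so the law of $\mu_t$ is determined. Its variance and upper endpoint are
$$
\frac{K^2\omega^2\,\mathbb Es(\xi_1)^2}{1-\phi^2}\qquad\text{and}\qquad\frac{K\omega}{2(1-\phi)},
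$$
and these determine $(\phi,K)$.

By Lemma 1(b), and because $\epsilon\to0$ and $|H|\to1$, the empirical distribution function converges uniformly to that of $F_t$. Compactness gives $\hat\vartheta_0-\vartheta_H\to0$ in probability, uniformly over the parameters.

*Step 3: the iteration.* Put $\|(\theta,\nu)\|_k=\max\{\|\theta\|_\infty/\delta_k,\ |\nu|/\delta_k^\beta\}$. Step $k$ moves the estimate by at most $3c_0/2$ in this norm. For small $\delta_0$, all references therefore stay in the neighbourhood of Proposition 1.

At most $3^4$ grid points lie within $c_0$ of $\vartheta_H$ in this norm. For each of them, the true local parameter $u^0$ belongs to $\mathcal U$. Proposition 1 then gives $\|\hat u-u^0\|\le C\|\hat m-m(u^0)\|$. Let $R_k$ be the largest of these errors $\|\hat u-u^0\|$. Lemmas 1(b) and 3(b) give
$$
\mathbb ER_k^2\le\frac{C}{T\delta_k^\kappa}+\frac{C}{T\delta_k^{2\beta}}\le\frac{C}{T\delta_k^\kappa}.
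$$
If $\|\hat\vartheta_k-\vartheta_H\|_k\le c_0/2$, the reference is one of these grid points, so $\|\hat\vartheta_{k+1}-\vartheta_H\|_k\le R_k$. If also $R_k\le c_0/4$, then $\|\hat\vartheta_{k+1}-\vartheta_H\|_{k+1}\le c_0/2$.

Let $k^*$ be the last executed step with $\delta_k\ge MT^{-1/\kappa}$. By Chebyshev's inequality and a geometric sum, the induction passes through step $k^*$ with probability at least $1-CM^{-\kappa}-o(1)$. On that event there are two cases.

- If further steps follow, then $\delta_{k^*}<2MT^{-1/\kappa}$. These steps move $\theta$ by at most $C\delta_{k^*}$ in total, so the final error is at most $CMT^{-1/\kappa}$.
- Otherwise, for large $T$, the condition on $N$ stopped the iteration, so $\delta_{k^*}\asymp N^{-1/2}$. The error is at most $C\delta_{k^*}R_{k^*}$, whose $L_2$-norm is at most $CT^{-1/2}N^{-(2-\kappa)/4}$.

Letting $M\to\infty$ completes the proof. ∎

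### Proof of Theorem 4

The upper bound is Lemma 2(b) with $a=0$ and $\delta=\epsilon$.

For the lower bound, let $\tilde\mu_t=\mathbb E[\mu_t\mid y_1,\dots,y_{t-1}]$ and write $\operatorname{Ent}$ for differential entropy. The variable $\mu_t-\tilde\mu_t+\epsilon\eta_t$ is independent of $v_t$. By Lemma 1(c),
$$
\operatorname{Ent}(y_t\mid y_1,\dots,y_{t-1})\le-\mathbb E\log f(y_t-\tilde\mu_t)\le\operatorname{Ent}(v_1)+C\{\mathbb E(\mu_t-\tilde\mu_t)^2+\epsilon^2\}.
$$
The map from innovations to factors has unit Jacobian, so $\operatorname{Ent}(y\mid\eta)=T\operatorname{Ent}(v_1)$. The mutual information therefore satisfies
$$
I(\eta;y)\le CT(\mathrm{MSE}_{NT}+\epsilon^2).
$$

The divergence of any law from the standard Gaussian is at least half the squared norm of its mean. Apply this to the conditional law of $\eta$ given $y$. Cauchy–Schwarz and Gaussian integration by parts then give, for any vector field $U$ that is bounded together with its derivatives,
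$$
2I(\eta;y)\ge\mathbb E\|\mathbb E[\eta\mid y]\|^2\ge\frac{\epsilon^2\{\mathbb E\operatorname{div}U(y)\}^2}{\mathbb E\|U(y)\|^2}.
$$
Take $\vartheta_*=\vartheta$ and $\delta=\epsilon/\sqrt{c_0}$, and let $U$ be the gradient of the sum of $G_2$ over the blocks. Lemma 5(a) and the heat equation (10) give $\mathbb E\operatorname{div}U\ge cT\delta^{\kappa-2}$. Lemma 3 gives $\mathbb E\|U\|^2\le CT\delta^{\kappa-2}$. Hence $\mathrm{MSE}_{NT}\ge c\epsilon^\kappa-\epsilon^2$, which suffices because $\kappa<2$. ∎

## Appendix B: Auxiliary lemmas

All statements are uniform on compact subsets of $\mathcal R$.

**Lemma 1.**

*(a) $\mathbb E|X_1|^{-b}\le C$ for some $b>0$. The set $\mathcal R$ is open and $\kappa$ is locally Hölder continuous.*

*(b) From any bounded set of initial states, the law of $\mu_t$ is within $C\rho^t$ in total variation of its stationary law $\pi_\vartheta$. This law is Lipschitz in $\nu$ in total variation. If the $U_i$ are functions of consecutive disjoint blocks of (2), then $\operatorname{Var}(\sum_iU_i)\le C\sum_i\mathbb EU_i^2$.*

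*(c) $\mathbb E\log\{f(v_1)/f(v_1+z)\}\le Cz^2$ for all $z$.*

*Proof.* (a) We have $X_1=\phi-K(2U^2-U)$, where $U=1/(1+\xi_1^2)$ has the Beta$(\nu/2,1/2)$ law. The set $\{|X_1|\le z\}$ has Lebesgue measure at most $C\sqrt z$ in $U$, and hence probability at most $Cz^c$. This gives the negative moment and the continuity of $\mathbb E\log|X_1|$. Finally, $\mathbb E|X_1|^k$ is Hölder in $\vartheta$, locally uniformly in $k>0$, and crosses one at $k=\kappa$ with positive slope.

(b) Drive two chains by the same innovations for $k$ periods, so that they differ by at most $C\phi^k$. Since $s(\xi_1)$ has a density, for large fixed $k$ one further step brings their laws within $1/2$ in total variation. Iterating gives the first claim.

The kernels $P,P'$ for $\nu,\nu'$ differ by at most $C|\nu-\nu'|$. The identity $\pi'-\pi=\sum_n\pi'(P'-P)P^n$ gives the second claim. The first claim also implies geometric $\varphi$-mixing. The third then follows from Ibragimov's (1962) inequality $|\operatorname{Cov}(U,V)|\le2\varphi^{1/2}\|U\|_2\|V\|_2$.

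(c) The function $(\log f)''$ is bounded and $\mathbb E(\log f)'(v_1)=0$. ∎

Now run a filter $\hat\mu_t$ with parameter $\theta_*$ on data (2), where $\|\theta-\theta_*\|_\infty\le\delta$ and $\epsilon\le\delta$. Its error $\Delta_t=\mu_t-\hat\mu_t$ is bounded and satisfies
$$
\Delta_{t+1}=\int_0^{\Delta_t}X_\theta(v_t+z)\,dz+O\{\delta(1+|\eta_t|)\}.\tag{7}
$$
Put $\ell(v,a)=\sup_{|z|\le a}|X_\theta(v+z)|$ and consider the Markov chain
$$
a_{t+1}=\min\{A,\ \ell(v_t,a_t)a_t+B\delta(1+|\eta_t|)\},\qquad a_1=a\in[0,A].\tag{8}
$$
The update is increasing in $a_t$. Hence $|\Delta_t|\le a_t$ for suitable constants $A,B$ when $a=|\Delta_1|$.

**Lemma 2.** *Fix $A$ and $B$, and let $0\le\delta\le1$.*

*(a) If $p\in(0,\kappa)$ depends continuously on $\vartheta$, then $\mathbb Ea_t^p\le C(\rho^ta^p+\delta^p)$.*

*(b) $\sum_{t\le n}\mathbb E(a_t^2+a_t^{1+\kappa/2})\le C(a^\kappa+n\delta^\kappa)$.*

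*(c) If $\delta=0$, then $\mathbb E(\sum_ta_t)^2\le Ca^\kappa$.*

*(d) For small $\delta>0$, $L=L(\delta)$ and every $a$, we have $\sum_{t=L+1}^{2L}\mathbb Ea_t^2\le CL\delta^\kappa$.*

*Proof.* We may assume that $\delta$ is small. Let $P$ be the kernel of the chain. We have $\ell(v,A)\le(1+\phi)/2$ for large $|v|$. A run of large innovations therefore shows that, for each $a_*>0$, there is $k$ with
$$
\mathbb P(a_{k+1}\le a_*/2)\ge c\quad\text{for all }a\le A.\tag{9}
$$
Also $\ell(v_t,a)\le|X_t|+Ca$.

(a) Choose $a_*$ with $\mathbb E\ell(v_1,a_*)^p<1$, and set $V(a)=(a\wedge a_*)^p$. For $a\le a_*$ we have $PV\le\rho V+C\delta^p$. For $a>a_*$, the function $V$ is at its maximum, so $PV\le V$, and (9) gives $P^kV\le\rho V$. Thus $P^kV\le\rho V+C\delta^p$ everywhere. Iterate and use $V(a)\asymp a^p$.

(b) Let $\alpha=\min\{\kappa/2,1-\kappa/2\}$ and $\psi(a)=a^\kappa-C_1a^{\kappa+\alpha}$. We have
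$$
\mathbb E\ell(v_1,a)^\kappa\le1+Ca^\alpha,\qquad \mathbb E\ell(v_1,a)^{\kappa+\alpha}\ge\mathbb E|X_1|^{\kappa+\alpha}\ge1+c .
$$
For large $C_1$ it follows that $\mathbb E\psi(\ell(v_1,a)a)\le\psi(a)-a^{\kappa+\alpha}$.

Choose $a_*$ so that $\psi$ is strictly increasing on $[0,a_*\sup|X_\theta|]$, and put $\Psi(a)=\psi(a\wedge a_*)$. For $b,z\ge0$,
$$
\Psi(b+z)-\Psi(b)\le(b+z)^\kappa-b^\kappa\le C(z^\kappa+z^\alpha b^{\kappa-\alpha}).
$$
With $R(a)=\delta^\kappa+\delta^\alpha a^{\kappa-\alpha}$, we obtain
$$
P\Psi(a)\le\Psi(a)-a^{\kappa+\alpha}1\{a\le a_*\}+CR(a).
$$
Part (a) gives $P^jR\le C(\rho^jR+\delta^\kappa)$. Using (9) when $a>a_*$, we conclude that
$$
P^k\Psi(a)\le\Psi(a)-ca^{\kappa+\alpha}+CR(a)\quad\text{for all }a .
$$
Take expectations at $a_t$ and sum over $t\le n$. The terms in $\Psi$ telescope, and $\Psi(a)+R(a)\le C(a^\kappa+\delta^\kappa)$. Hence $\sum_{t\le n}\mathbb Ea_t^{\kappa+\alpha}\le C(a^\kappa+n\delta^\kappa)$. This proves (b), because $a_t\le A$ and $\kappa+\alpha\le1+\kappa/2\le2$.

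(c) By (a), $\sum_{j\ge t}\mathbb E[a_j\mid a_t]\le Ca_t^{\kappa/2}$. Thus $\mathbb E(\sum_ta_t)^2\le C\sum_t\mathbb Ea_t^{1+\kappa/2}$, and (b) applies.

(d) By (a), from any state the chain enters $[0,C\delta]$ within $C\log(1/\delta)$ steps with probability at least $1/2$. It therefore does so by time $L$, except with negligible probability. Apply (b) from the entrance time. ∎

In the remaining lemmas, $\delta$ is small and $|\nu-\nu_*|\le\delta^\beta$. Time is counted from the start of a block, which may be preceded by any number $n\le\infty$ of periods. Thus $\mu_1=K\omega\sum_{i=0}^{n-1}\phi^is(\xi_{-i})$. Put
$$
Z_t=(\delta S_t)^21\{Q_t\le2\},\qquad Z=\sum_{t=L+1}^{2L}Z_t .
$$

**Lemma 3.**

*(a) The statistic $G$ is smooth in $y\in\mathbb R^{2L}$, and $Z\le C$. Let $\partial$ be a derivative of order $k\in\{0,\dots,4\}$ along directions of sup-norm at most one. Then*
$$
|\partial W_t|+\|\partial(W_t\delta D_t)\|\le C\delta^{-k}Z_t,\qquad\|\partial G\|\le C\delta^{-k}Z .
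$$
*For $k\ge1$, also $|\partial w_t|\le C\delta^{-k}$ on $\{Q_t\le2\}$.*

*(b) If $\|\theta-\theta_*\|_\infty\le\delta$ and $\epsilon\le\delta$, then $\mathbb E[Z\mid\mu_1]\le CL\delta^\kappa$. Consequently $\mathbb E\|G\|^2\le CL\delta^\kappa$.*

*Proof.* (a) If $Q_t\le2$, then $\delta\sum_{j\le t}S_j\le C$, since the $\hat X_j$ are bounded. This gives $Z\le C$. If $Q_t>2$, then $W_t$ vanishes near $y$.

Fix $y$ with $Q_t\le2$, and take a complex $y'$ with $\|y'-y\|_\infty\le c\delta$. Primes denote quantities computed from $y'$. The residuals satisfy
$$
w_{j+1}=y_{j+1}-\phi_*y_j+\int_0^{w_j}X_{\theta_*}(z)\,dz,\qquad w_1=y_1,
$$
and $s$ and $q$ are bounded and holomorphic on $|\operatorname{Im}\xi|\le3/4$. Hence $\varepsilon_j=|w_j'-w_j|$ obeys
$$
\varepsilon_{j+1}\le(|\hat X_j|+C_1\varepsilon_j)\varepsilon_j+2c\delta\quad\text{while }\varepsilon_j\le\omega_*/2 .
$$
For small $c$, induction gives $\varepsilon_j\le2c\delta S_j\exp(4C_1cQ_j)\le4c\delta S_j$ for all $j\le t$. It follows that
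$$
\sum_{j<t}|\hat X_j'/\hat X_j-1|\le8C_1c\le1/2 .
$$

Extend $|\hat X_j|$ holomorphically as $\operatorname{sign}(\hat X_j)\hat X_j'$. Every product of consecutive multipliers changes by a bounded factor. So the extensions satisfy $|S_t'|+\|D_t'\|\le CS_t$, $|Q_t'|\le C$ and $|w_t'-w_t|\le C$. Cauchy's estimates and the chain rule give the stated bounds.

(b) We have $|\hat X_t|\le\ell(v_t,|\Delta_t|)+C\delta(1+|\eta_t|)$, and $Q_t$ is increasing. Together with (7), this shows that the bounded process $|\Delta_t|+\delta S_t1\{Q_t\le2\}$ is dominated by a chain (8). Apply Lemma 2(d). ∎

**Lemma 4.** *Let $\theta=\theta_*$ and $\epsilon=0$, and let $h\in\mathbb R^3$ be a unit vector. Call $t\in(L,2L]$ good if*
$$
Q_t\le1,\qquad\delta|h^\top D_t|\ge c_1,\qquad\delta\max_{j<t}|\hat X_j\cdots\hat X_{t-1}|\ge c_1 .
$$
*For some constant $c_1>0$, the expected number of good times is at least $cL\delta^\kappa$.*

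*Proof. Step 1: independent residuals.* Goodness depends only on the residuals $w_t=v_t+\Delta_t$. By Lemma 2(a), $\mathbb E\Delta_t^2\le C\rho^t$. Let $\mathbb P_0$ make the residuals i.i.d. with density $f$. Let $\mathbb P_1$ keep their true law up to time $L$ and make them i.i.d. with density $f$ afterwards.

By Lemma 1(c), the divergence of the true law from $\mathbb P_1$ is negligible, so we may work under $\mathbb P_1$. The divergence of $\mathbb P_1$ from $\mathbb P_0$ is bounded. Hence $\mathbb P_1(E)\le C/\log(1/\mathbb P_0(E))$ for every event $E$.

For small $b>0$, Lemma 1(a) and subadditivity give $\mathbb E_0S_t^b\le C$ and $\mathbb E_0Q_{2L}^b\le CL\delta^b$. Under $\mathbb P_1$, the $S_t$ are therefore uniformly tight, and $Q_{2L}\to0$ in probability.

*Step 2: reaching the direction $h$.* We show that for every $B_1$ there are constants $n_0,C_2,c$ such that
$$
\Omega_j=\{Q_j\le1/2,\ S_j\le C_2,\ |h^\top D_j|\ge B_1\}
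$$
has probability at least $c$ whenever $L+n_0<j\le3L/2$.

With $\xi=w/\omega$ and $\tilde s(\xi)=2\xi^2s(\xi)/(1+\xi^2)$, we have $\nabla_\theta g_\theta(\hat\mu,w)=(\hat\mu,\omega s(\xi),K\tilde s(\xi))$. The update of $(\hat\mu,D)$ extends continuously to the input $w=\infty$. A long run of this input takes any bounded set of states arbitrarily close to zero.

Choose $w_*$ such that $X_*=X_\theta(w_*)$ has modulus greater than one. Starting from zero, compare the input sequences $(w,w_*,w_*,\dots)$ and $(0,w_*,w_*,\dots)$. After $n$ inputs $w_*$, their difference in $D$, divided by $X_*^n$, tends to
$$
z(\xi)=\big(K\omega s(\xi)/(X_*-\phi),\ \omega s(\xi),\ K\tilde s(\xi)\big).
$$
Inserting $\infty$ in the second position of both sequences changes the limit to $\phi z(\xi)+(K\omega s(\xi),0,0)$. These limits span $\mathbb R^3$, because $\tilde s/s$ is not constant.

Some finite input sequence therefore gives $|h^\top D|>B_1$. By continuity this persists for nearby states, inputs and values of $(\theta,h)$. Compactness, the positivity of $f$ and Step 1 give the claim.

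*Step 3: amplification.* Fix $j$, put $\Pi_n=\hat X_j\cdots\hat X_{j+n-1}$, and let $\sigma$ be the first $n$ with $|\Pi_n|\ge c_1/\delta$. Let $\tilde{\mathbb P}$ make $w_j,w_{j+1},\dots$ i.i.d. with density $|X_\theta|^\kappa f$. For $p=\kappa/2$ we have $\rho_1=\tilde{\mathbb E}|\hat X_j|^{-p}<1$ and $\tilde{\mathbb E}|\hat X_j|^p>1$.

Doob's inequality shows that, with $\tilde{\mathbb P}$-probability at least $3/4$, we have $|\Pi_n|\ge(4\rho_1^n)^{-1/p}$ for all $n$. Optional stopping gives
$$
(\tilde{\mathbb E}|\hat X_j|^p-1)\ \tilde{\mathbb E}\sum_{n<\sigma}|\Pi_n|^p\le(Cc_1/\delta)^p .
$$
By subadditivity and Markov's inequality, there is $C_3$, independent of $c_1$, such that the event
$$
E_j=\Big\{|\Pi_n|\ge(4\rho_1^n)^{-1/p}\text{ for }n\le\sigma,\quad\delta\sum_{n<\sigma}\frac{|\Pi_n|}{|\hat X_{j+n}|}\le C_3c_1\Big\}
$$
has $\tilde{\mathbb P}$-probability at least $1/2$. Since $|\Pi_\sigma|\le C/\delta$,
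$$
\mathbb P_1(E_j)=\tilde{\mathbb E}[|\Pi_\sigma|^{-\kappa}1_{E_j}]\ge c\delta^\kappa .
$$
On $E_j$ we have $\sigma\le C\log(1/\delta)\le L/2$ and $\sum_{1\le n\le\sigma}|\Pi_n|^{-1}\le C_4$, with $C_4$ independent of $c_1$.

Take $B_1=1+C_4\sup\|\nabla_\theta g_\theta\|$. On $\Omega_j\cap E_j$, solving the linear recursions for $D$ and $S$ gives
$$
|h^\top D_{j+\sigma}|\ge|\Pi_\sigma|,\qquad S_{j+n}\le(C_2+C_4)|\Pi_n|\ \ (n\le\sigma),\qquad Q_{j+\sigma}\le\tfrac12+(C_2+C_4)C_3c_1 .
$$
For small $c_1$, the time $j+\sigma$ is thus good. The events $\Omega_j$ and $E_j$ are independent, so their intersection has probability at least $c\delta^\kappa$.

Finally, suppose that two such starting times $j<j'$ give the same good time. Then $C_2\ge S_{j'}\ge(4\rho_1^{j'-j})^{-1/p}$, so $j'-j\le C$. Each good time is counted a bounded number of times, and summing over $j$ proves the lemma. ∎

**Lemma 5.** *Fix $\nu$, and regard $m_G=(m_1,m_2)=\mathbb EG/(L\delta^{\kappa_*})$ as a function of $u=(u_\theta,u_\epsilon)$. There is $c_0\in(0,1)$ such that the following hold on $\{\|u\|_\infty\le c_0,\ u_\epsilon\ge0\}$.*

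*(a) $h^\top(\partial_{u_\theta}m_1)h\ge c$ for every unit vector $h$, and $\partial_{u_\epsilon}m_2\ge c$.*

*(b) $\|m_G(u)-m_G(u')\|\ge c\|u-u'\|$.*

*Proof. Step 1: smoothness.* To differentiate in $\theta$, hold fixed the $\xi_t$ before the block and the $v_t$ within it. Then $y_t$ has bounded first and second derivatives. The joint density of these $v_t$ depends on $\omega$, with relative derivatives of orders $L$ and $L^2$. To differentiate in $\epsilon^2$, use the heat equation
$$
\partial_{\epsilon^2}\mathbb EG=\tfrac12\,\mathbb E\sum_i\partial_{y_i}^2G.\tag{10}
$$
The Laplacian is the average of the second derivatives along vectors of random signs, so Lemma 3(a) applies to it. Since $\delta L\le1$, Lemma 3 bounds the first and second derivatives of $m_G$ by $C$ for $\|u\|_\infty\le1$.

It therefore suffices to show that, as $\delta\to0$, the Jacobian at $u=0$ has the form
$$
\begin{pmatrix}J_1&O(1)\\0&J_2\end{pmatrix}+o(1),\qquad J_1\succeq cI,\quad J_2\ge c.\tag{11}
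$$

*Step 2: derivatives of the residuals.* At $u=0$ we have $w_t=v_t+\Delta_t$, with $\mathbb E|\Delta_t|^p\le C\rho^t$ for $p=\kappa/2$. Let $\dot w_t$ be the gradient of $w_t$ in the data-generating parameter $\theta$. It is $\mathcal F_{t-1}$-measurable and satisfies
$$
\dot w_{t+1}=\hat X_t\dot w_t+\nabla_\theta g_\theta(\mu_t,v_t).
$$
The process $b_t=\delta\|\dot w_t-D_t\|1\{Q_t\le2\}$ is thus bounded and obeys $b_{t+1}\le|X_t|b_t+C|\Delta_t|$. Taking $p$-th powers gives $\mathbb Eb_t^p\le C\rho^t$. Hence $\mathbb Eb_t$ and $\mathbb E|\Delta_t|$ are negligible for $t>L$.

*Step 3: the Jacobian.* Evaluate $s$, $q$ and their derivatives at $w_t/\omega$, and take means given $\mathcal F_{t-1}$. Up to errors $O(|\Delta_t|+\delta^\beta)$, the means of $s$, $q$ and $q'$ vanish. With the same accuracy, those of $s'$ and $q''$ equal
$$
\iota_1=(\nu_*+1)\int s^2f_{\nu_*}>0\qquad\text{and}\qquad\iota_2=\int q^2f_{\nu_*}>0 .
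$$
When $G$ is differentiated, the coefficients of these functions are $\mathcal F_{t-1}$-measurable. After rescaling by the powers of $\delta$ in $u$, Lemma 3(a) bounds them by $CZ_t$. The dependence of the density on $\omega$ contributes only $O(\delta L)$ to the Jacobian. By Lemma 3(b) and Step 2, the Jacobian has the form in (11), with
$$
J_1=\frac{\iota_1}{\omega L\delta^{\kappa_*}}\sum_{t=L+1}^{2L}\mathbb E[W_t\delta^2D_tD_t^\top],\qquad
J_2=\frac{\iota_2}{2\omega^2L\delta^{\kappa_*}}\sum_{t=L+1}^{2L}\mathbb E[W_t\delta^2\|\nabla_yw_t\|^2].
$$

It remains to bound these from below. Put $z_j=\hat X_j\cdots\hat X_{t-1}$ for $j\le t$, and $z_{t+1}=0$. Then $\partial w_t/\partial y_j=z_j-\phi z_{j+1}$, so $\|\nabla_yw_t\|\ge(1-\phi)\max_j|z_j|$. At a good time of Lemma 4, therefore,
$$
W_t\ge c_1^2,\qquad \delta|h^\top D_t|\ge c_1,\qquad \delta\|\nabla_yw_t\|\ge(1-\phi)c_1 .
$$
That lemma gives $h^\top J_1h\ge c$ for every unit vector $h$, and $J_2\ge c$. This proves (11). ∎
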